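# Local growth of the conjugate and smoothness of convex functions along manifolds in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, lower semicontinuous, convex function on a Banach space, and let $\omega$ be a concave modulus. We show that three local properties are equivalent: uniform growth of the tilts of $f^*$ away from their sets of minimizers, a scalar upper bound on the monotonicity product of $\partial f$, and $C^{1,\omega}$ smoothness of $f$ along an identifiable manifold. Manifolds are defined through their tangent spaces, and they have charts when these spaces are complemented. The single-valued case extends the Goebel–Rockafellar duality theorem to all Banach spaces and all such moduli.

**Keywords.** Convex functions, Fenchel conjugate, local strong convexity, modulus of continuity, identifiable manifold, Banach space.

## 1 Introduction

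Smoothness of a convex function $f$ is reflected in the growth of its conjugate $f^*$. Goebel and Rockafellar [9, Theorem 4.1] gave a local form of this principle in $\mathbb R^n$. They showed that $f$ is essentially differentiable with a locally Lipschitz gradient exactly when $f^*$ satisfies a strong subgradient inequality on compact parts of the graph of its subdifferential. They also gave equivalent Lipschitz and strong monotonicity conditions.

We extend that theorem to arbitrary Banach spaces and concave moduli, and we dispense with single-valuedness of $\partial f$. Growth of a tilt $f^*-\langle\cdot,x\rangle$ is then measured from its whole set of minimizers, which is $\partial f(x)$. Uniform growth of this kind near a point of the graph turns out to be dual to smoothness of $f$ along an identifiable manifold, in the sense of Definition 2.1. Both properties are equivalent to the scalar inequality
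$$\langle y'-y,x'-x\rangle\le\rho\,|x'-x|\,\omega(|x'-x|)$$
for nearby pairs in the graph of $\partial f$ (Theorem 4.1). Theorem 4.4 is the resulting extension of [9, Theorem 4.1]. Theorem 4.6 shows that the local duality loses nothing in the constants.

Global dualities for general moduli are in [2] and [14, Section 3.5]. Qualitative dualities in infinite dimensions are in [3, 4]. Uniform growth around unique minimizers is the subject of tilt stability [6, 15]. For a fixed tilt, growth away from the minimizers is known to be equivalent to an error bound [1, 5], and our passages among conditions (b), (c), (d) of Theorem 4.1 are uniform versions of such arguments. For functions already known to be finite on an open convex set, the Lipschitz case of the scalar test appears in [12, Theorem 3.1].

Identifiable manifolds and partial smoothness come from [13, 10, 7]. In Euclidean spaces, and without convexity, manifolds have been obtained from a smooth graph of constant rank [11], and from tilt stability together with further structural assumptions [8].

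The main new step here is Lemma 4.2. It extracts a norm estimate from the scalar inequality by an induction over scales. It needs no reflexivity, no interior point of the domain, and no summability condition on the modulus.

## 2 Background

Except in Example 3.4, $X$ is a real Banach space with dual $X^*$. Both norms are written $|\cdot|$, and the closed unit balls are $\mathbb B$ and $\mathbb B^*$. The function $f:X\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), and convex. We work with $\operatorname{gph}\partial f\subset X\times X^*$, so only those subgradients of $f^*$ that lie in $X$ are used.

We call $f$ *essentially differentiable* if $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f\ne\emptyset$ and $f$ is Fréchet differentiable on this set. In $\mathbb R^n$ this agrees with the notion in [9].

Put
$$H(x,y)=f(x)+f^*(y)-\langle y,x\rangle,\qquad d(x,y)=\operatorname{dist}(y,\partial f(x)).$$
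The function $H$ is nonnegative and lsc, and it vanishes exactly on $\operatorname{gph}\partial f$. When finite, $d(x,y)$ is attained, because $\partial f(x)$ is weak\* closed. If $y\in\partial f(x)$, then
$$H(x',y)=f(x')-f(x)-\langle y,x'-x\rangle,\qquad H(x,y')=f^*(y')-f^*(y)-\langle y'-y,x\rangle.$$
If also $y'\in\partial f(x')$, then
$$H(x',y)+H(x,y')=\langle y'-y,x'-x\rangle.\tag{1}$$

We use three standard facts; see [14].

- **(F1)** If $x_k\to x$ and $d(x_k,z)\le a$ for all $k$, then $d(x,z)\le a$. This follows from weak\* compactness of balls.
- **(F2)** Let $k$ be convex and continuous, with $f+k$ bounded below. For each $\eta>0$ there is an $\eta$-minimizer $u$ of $f+k$ such that $\partial f(u)+\partial k(u)$ meets $\eta\mathbb B^*$. This is Ekeland's principle with the sum rule.
- **(F3)** If $H(x,y)\le ab$ with $a,b>0$, then some $(x',y')\in\operatorname{gph}\partial f$ has $|x'-x|\le a$ and $|y'-y|\le b$. This is the Brøndsted–Rockafellar theorem. In particular, $\operatorname{gph}\partial f\neq\emptyset$.

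A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. A map is $C^{1,\omega}$ if it is Fréchet differentiable and, locally, its derivatives at $x$ and $x'$ differ by at most a constant times $\omega(|x-x'|)$. Set
$$\varphi(t)=\int_0^t\omega(\tau)\,d\tau,\qquad \psi_\sigma(s)=\int_0^s\omega^{-1}(\sigma\tau)\,d\tau .$$
For $\omega(t)=t$ these are $\frac12t^2$ and $\frac12\sigma s^2$. For $\lambda\ge1$ and $0<\theta\le1$, concavity of $\omega$ gives
$$\tfrac12t\omega(t)\le\varphi(t)\le t\omega(t),\qquad \omega(\lambda t)\le\lambda\omega(t),\qquad\varphi(\lambda t)\le\lambda^2\varphi(t),\tag{2}$$
$$s\,\omega^{-1}(\sigma s/2)\le\psi_\sigma(s)\le\tfrac12s\,\omega^{-1}(\sigma s),\qquad\psi_{\theta\sigma}\le\theta\psi_\sigma .\tag{3}$$
Also,
$$\psi_\sigma(s)=\max_{t\ge0}\{st-\varphi(t)/\sigma\},\quad\text{attained at }t=\omega^{-1}(\sigma s).\tag{4}$$

For a reference pair $(\bar x,\bar y)\in\operatorname{gph}\partial f$, write
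$$G(\delta)=\{(x,y)\in\operatorname{gph}\partial f:\ |x-\bar x|\le\delta,\ |y-\bar y|\le\delta\}.$$
As in [7], a set $M$ is *identifiable* at $(\bar x,\bar y)$ if $G(\delta)\subset M\times X^*$ for some $\delta>0$.

**Definition 2.1** Let $\bar x\in M\subset\operatorname{dom}f$. We say that, near $\bar x$, *$M$ is a $C^{1,\omega}$ manifold along which $f$ is $C^{1,\omega}$* if there are $\ell,C>0$ with the following properties. The set $M_\ell=M\cap(\bar x+\ell\mathbb B)$ is closed, and for each $x\in M_\ell$ there are a closed subspace $T_x\subset X$ and a functional $\xi_x\in C\mathbb B^*$ such that

- **(M1)** $\operatorname{dist}(x'-x,T_x)\le C\varphi(|x'-x|)$ for all $x'\in M_\ell$;
- **(M2)** $\operatorname{dist}(x+h,M)\le C\varphi(|h|)$ for all $h\in T_x\cap\ell\mathbb B$;
- **(M3)** $|f(x')-f(x)-\langle\xi_x,x'-x\rangle|\le C\varphi(|x'-x|)$ for all $x'\in M_\ell$.

These are flatness and Taylor conditions in the manner of Reifenberg and Whitney. Proposition 4.3 shows that they have their usual meaning in terms of charts when $T_{\bar x}$ is complemented, hence always in Hilbert spaces. The intrinsic form also covers, for instance, the indicator of an uncomplemented closed subspace.

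## 3 Examples

**Example 3.1** On $\mathbb R^2$, let $f(x)=\max\{x_1^2-x_2,\ x_2\}$. The parabola of points $x=(a,a^2/2)$ is identifiable at $(\bar x,\bar y)=(0,0)$, and on it
$$\partial f(x)=\{(a(1-s),s):|s|\le1\}.$$
For $|z_2|<1$ we have $f^*(z)=z_1^2/(2(1-z_2))$, and therefore
$$H(x,z)=\frac{(z_1-a(1-z_2))^2}{2(1-z_2)}\ge\frac14\,d(x,z)^2.$$
Here $f$ is not differentiable and $f^*$ is not strictly convex, so the conditions of [9] fail. Yet $f$ is smooth along a curved manifold, and the tilts of $f^*$ have uniform quadratic growth.

**Example 3.2** Let $f(x)=|x|$ on $\mathbb R$ and $(\bar x,\bar y)=(0,1)$. Each tilt of $f^*$, the indicator of $[-1,1]$, grows at least quadratically away from its minimizers. But for $x>0$ and $|z|\le1$ we have $H(x,z)=x(1-z)$ and $d(x,z)=1-z$. The growth is therefore not uniform in $x$.

**Example 3.3** On $\ell^2$, let $f(x)=\sum_n nx_n^2$. Then $\partial f$ is single-valued on its domain, but $\operatorname{dom}f$ has empty interior. Thus the step in [9] from single-valuedness to essential differentiability fails in infinite dimensions.

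**Example 3.4** Completeness of $X$ is necessary, because of the familiar possibility of empty subdifferentials in incomplete spaces. Let $X$ be any incomplete normed space. Choose nonzero $e_n\in X$ with $\sum|e_n|^{1/2}<\infty$ such that $\sum e_n$, taken in the completion, is not in $X$. Define
$$f(x)=\min\Big\{\sum|e_n|^{1/2}(1-t_n):\ t\in[0,1]^{\mathbb N},\ \sum t_ne_n=x\Big\},$$
with $\min\emptyset=\infty$. This function is proper and convex. By compactness of the cube it is lsc and has precompact domain.

Suppose $y\in\partial f(x)$, and let $t$ be optimal for $x$. If $t_n<1$, increasing $t_n$ gives $\langle y,e_n\rangle\le-|e_n|^{1/2}$. So $t_n=1$ for all large $n$, contradicting $x\in X$. Hence $\operatorname{gph}\partial f=\emptyset$. Conditions (b)–(d) of Theorem 4.4 hold vacuously, while (a) fails.

The last example shows why the scalar inequality cannot be treated one base point at a time.

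**Example 3.5** Let $\omega(t)=1/\log^2(1/t)$ for small $t$, and let $k(s)=|s|/\log(1/|s|)$ on $[-\frac12,\frac12]$, with $k(0)=0$. Let $f$ be the indicator of the epigraph of $k$. Its nonzero subgradients near the origin are $y=\lambda(k'(s),-1)$ at $x=(s,k(s))$, with $\lambda>0$. They satisfy
$$\langle y,x\rangle=\lambda|s|\,\omega(|s|),\qquad d(0,y)=\lambda|k'(s)|\ge\lambda\sqrt{\omega(|s|)}.$$
So the scalar inequality holds when one of the two pairs is fixed at $(0,0)$, although $d(0,y)$ is not $O(\omega(|x|))$.

## 4 Main results

**Theorem 4.1** *Let $f$ be a proper, lsc, convex function on a Banach space, let $(\bar x,\bar y)\in\operatorname{gph}\partial f$, and let $\omega$ be a modulus. The following are equivalent:*

*(a) some set that is identifiable at $(\bar x,\bar y)$ is, near $\bar x$, a $C^{1,\omega}$ manifold along which $f$ is $C^{1,\omega}$;*

*(b) there are $\delta,\rho>0$ such that, for all $(x,y),(x',y')\in G(\delta)$,*
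$$d(x,y')\le\rho\,\omega(|x'-x|);$$

*(c) there are $\delta,\sigma>0$ such that, for all $(x,y),(x',y')\in G(\delta)$,*
$$\langle y'-y,x'-x\rangle\ge d(x,y')\,\omega^{-1}\big(\sigma d(x,y')\big);$$

*(d) there are $\delta,\sigma>0$ such that, for all $(x,y)\in G(\delta)$ and $z\in\bar y+\delta\mathbb B^*$,*
$$f^*(z)\ge f^*(y)+\langle z-y,x\rangle+\psi_\sigma\big(d(x,z)\big);$$

*(e) there are $\delta,\rho>0$ such that, for all $(x,y),(x',y')\in G(\delta)$,*
$$\langle y'-y,x'-x\rangle\le\rho\,|x'-x|\,\omega(|x'-x|).$$

The proof rests on an estimate in which no modulus appears.

**Lemma 4.2** *Let $(x,y)\in\operatorname{gph}\partial f$, let $t,r>0$, and let $0<\varepsilon\le r/224$. Suppose that*
$$\langle v'-v,u'-u\rangle\le\varepsilon|u'-u|$$
*for all $(u,v),(u',v')$ in $E=\operatorname{gph}\partial f\cap\big[(x+t\mathbb B)\times(y+4r\mathbb B^*)\big]$. Then:*

*(i) $d(x,v)\le56\varepsilon$ whenever $(u,v)\in E$ and $|v-y|\le r$;*

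*(ii) $d(x,y+\lambda(v-y))\le2|\lambda|\varepsilon$ whenever $v\in\partial f(x)$, $\lambda\in\mathbb R$, $|v-y|\le r$, and $|\lambda(v-y)|\le r$.*

**Proof.** Replacing $f$ by $(f(x+\cdot)-f(x)-\langle y,\cdot\rangle)/r$ and $\varepsilon$ by $\varepsilon/r$, we may assume $x=0$, $y=0$, $f(0)=0$, and $r=1$. Then $f\ge0$ and $f^*\ge0$. For $0<\tau\le t$, let $E_\tau=\{(u,v)\in E:|u|\le\tau\}$, let $Y_\tau$ be its projection to $X^*$, and set
$$s_\tau(z)=\tau^{-1}\sup\{\langle z,u\rangle:(u,v)\in E_\tau\}.$$
Each $s_\tau$ is sublinear and satisfies $0\le s_\tau(z)\le|z|$. Moreover $s_\tau\le2s_{2\tau}$ when $2\tau\le t$.

*Step 1.* We show that
$$s_\tau(\pm v)\le2\varepsilon\qquad(v\in Y_\tau).\tag{5}$$
Each $(u,v)\in E_\tau$ has $f(u)+f^*(v)=\langle v,u\rangle\le\varepsilon\tau$. So for two such pairs,
$$\langle v,u'\rangle\le f(u')+f^*(v)\le2\varepsilon\tau .$$
By (1), also $-\langle v,u'\rangle\le H(u',v)\le\langle v'-v,u'-u\rangle\le2\varepsilon\tau$. This proves (5).

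*Step 2.* We show that
$$\operatorname{dist}(z,Y_\tau)\le s_\tau(z)\qquad(|z|\le1).\tag{6}$$
Take $0<\tau'<\tau$ and $0<\eta\le\min\{1,\tau-\tau'\}$. Put $p(u)=2\max\{|u|-\tau',0\}$. The function $f+p-\langle z,\cdot\rangle$ is bounded below. By (F2) it has an $\eta$-minimizer $u$, with $v\in\partial f(u)$ and $w\in\partial p(u)$ such that $|v+w-z|\le\eta$.

If $|u|>\tau'$, replacing $u$ by $\tau'u/|u|$ does not increase $f$, and so lowers the objective by at least $|u|-\tau'$. Hence $|u|\le\tau'+\eta\le\tau$. Since $|w|\le2$, we have $|v|\le4$, and thus $(u,v)\in E_\tau$.

As $p$ is nonnegative and vanishes on $\tau'\mathbb B$, we have $\langle w,u\rangle\ge\tau'|w|$. Consequently
$$0\le\langle v,u\rangle\le\tau s_\tau(z)-\tau'|w|+\eta\tau .$$
It follows that $|v-z|\le\eta+(\tau/\tau')(s_\tau(z)+\eta)$. Letting $\eta\downarrow0$ and then $\tau'\uparrow\tau$ gives (6).

*Step 3.* We show by induction that, for $\tau=2^{-j}t$ with $j=0,1,\dots$,
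$$s_\tau(v)\le56\varepsilon\qquad(v\in Y_t).\tag{7}$$
For $j=0$ this follows from (5). Suppose that it holds at the scale $2\tau$. For $|z|=1$, (6) gives
$$s_{2\tau}(z)\le\operatorname{dist}(z,Y_t)+56\varepsilon\le s_t(z)+\tfrac14 .$$
By homogeneity,
$$s_\tau(z)\le2s_t(z)+\tfrac12|z|\qquad(z\in X^*).\tag{8}$$
Now take $v\in Y_t$ and put $z=v/4$. For any $v'\in Y_\tau\subset Y_t$, (5) and (8) give
$$s_\tau(z)\le s_\tau(v')+s_\tau(z-v')\le2\varepsilon+2\big(s_t(z)+s_t(-v')\big)+\tfrac12|z-v'|\le7\varepsilon+\tfrac12|z-v'|.$$
Take the infimum over $v'$ and use (6). The result is $s_\tau(z)\le7\varepsilon+\frac12s_\tau(z)$, which is (7).

For $v$ as in (i), (6) and (7) give $\operatorname{dist}(v,Y_\tau)\le56\varepsilon$ along a sequence $\tau\downarrow0$. Now (F1) proves (i). For $v$ as in (ii), we have $v\in Y_\tau$ for every $\tau$. Then (5) and (6) give $\operatorname{dist}(\lambda v,Y_\tau)\le2|\lambda|\varepsilon$, and (F1) proves (ii). ∎

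**Proof of Theorem 4.1.** (e) ⟹ (b): Let $\delta,\rho$ be as in (e). Put $r=\delta/5$, and choose $0<\delta_1\le r/2$ with $\rho\,\omega(4\delta_1)\le r/224$. Given $(x,y),(x',y')\in G(\delta_1)$ with $t=|x'-x|>0$, apply Lemma 4.2(i) with $\varepsilon=\rho\,\omega(2t)$. With $\rho_1=112\rho$, we get
$$d(x,y')\le\rho_1\,\omega(|x'-x|)\quad\text{on }G(\delta_1).\tag{9}$$
For $x'=x$ this is trivial.

(e) ⟹ (a): Keep this notation, and let $(x,y)\in G(\delta_1)$. Apply Lemma 4.2(ii) with $\varepsilon=\rho\,\omega(2t)$ and let $t\downarrow0$. It shows that the convex cone $N_x$ generated by $\partial f(x)-y$ is a linear subspace, and that
$$\partial f(x)\cap(y+r\mathbb B^*)=y+(N_x\cap r\mathbb B^*).\tag{10}$$
The subspace $N_x$ is parallel to the affine hull of $\partial f(x)$, so it does not depend on $y$. By (10) and the Krein–Šmulian theorem, it is weak\* closed. Let $T_x\subset X$ be its annihilator, so that $T_x^\perp=N_x$. By (10) and the Hahn–Banach theorem,
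$$d(x,z)=\sup\{\langle z-y,h\rangle:h\in T_x\cap\mathbb B\}\qquad(|z-y|\le r/2).\tag{11}$$

Let $M$ be the projection of $G(\delta_1)$ to $X$. It is identifiable, and it is closed by (F1). Choose $0<\ell\le\delta_1/4$ with $\rho_1\omega(\ell)\le\delta_1/4$. For $x\in M_\ell$, (9) provides $\xi_x\in\partial f(x)$ with
$$|\xi_x-\bar y|\le\rho_1\omega(|x-\bar x|)\le\delta_1/4.\tag{12}$$

By (1), (2), and (e), we have $0\le H(x',\xi_x)\le2\rho\varphi(|x'-x|)$ for $x'\in M_\ell$. This is (M3). If $n\in N_x\cap r\mathbb B^*$, then $\xi_x+n\in\partial f(x)$, so $\langle n,x'-x\rangle\le H(x',\xi_x)$. Taking the supremum over $n$ gives (M1).

For (M2), let $h\in T_x$ with $0<|h|\le\ell$, and put $c=\delta_1/2$. Apply (F2) to
$$u\mapsto H(u,\xi_x)+c|u-x-h|,$$
with $0<\eta\le\min\{c|h|,c/2\}$. We obtain an $\eta$-minimizer $u$, a subgradient $v\in\partial f(u)$, and a functional $w$ such that
$$|v-\xi_x+w|\le\eta,\qquad|w|\le c,\qquad\langle w,u-x-h\rangle=c|u-x-h|.$$
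Comparison with the value at $x$ gives $|u-x|\le3|h|$. Hence $(u,v)\in G(\delta_1)$ and $u\in M$. Using monotonicity, the fact that $h$ annihilates $\partial f(x)-\xi_x$, and (9), we get
$$\tfrac c2|u-x-h|\le\langle v-\xi_x,x+h-u\rangle\le\langle v-\xi_x,h\rangle\le d(x,v)|h|\le\rho_1|h|\,\omega(3|h|).$$
By (2), this proves (M2).

(a) ⟹ (e): Take $\delta<\ell$ with $G(\delta)\subset M\times X^*$. Let $(x,y)\in G(\delta)$ and $h\in T_x$. By (M2), $M$ contains points $x_s=x+sh+o(s)$ as $s\downarrow0$. By (M3),
$$\langle y,x_s-x\rangle\le f(x_s)-f(x)=s\langle\xi_x,h\rangle+o(s).$$
The same holds for $-h$, so $y-\xi_x$ annihilates $T_x$. For $x'\in M_\ell$, (M1) and (M3) now give
$$H(x',y)\le C(1+|y-\xi_x|)\,\varphi(|x'-x|).$$
The coefficient is uniformly bounded, so (e) follows from (1) and (2).

(b) ⟹ (e): For pairs in $G(\delta)$, let $z\in\partial f(x')$ be nearest to $y$. By (1),
$$H(x',y)\le\langle z-y,x'-x\rangle\le\rho\,|x'-x|\,\omega(|x'-x|).$$
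Exchange the two pairs and add.

(b) ⟹ (d): Let $(x,y)\in G(\delta')$ and $|z-\bar y|\le\delta'$, and assume $s=d(x,z)>0$. Note that $s\le2\delta'$. Put $\sigma=1/(3\rho)$ and $a=\omega^{-1}(\sigma s)$.

Suppose that $H(x,z)\le as/2$. Then (F3) gives $(x',y')\in\operatorname{gph}\partial f$ with $|x'-x|\le a$ and $|y'-z|\le s/2$. If $\delta'$ is small, this pair lies in $G(\delta)$. Then $s\le s/2+\rho\,\omega(a)=5s/6$, which is impossible. So $H(x,z)>as/2\ge\psi_\sigma(s)$, by (3).

(d) ⟹ (c): By (1) and (3), condition (c) holds with $\sigma/2$.

(c) ⟹ (b): For pairs in $G(\delta/3)$, let $z\in\partial f(x)$ be nearest to $y'$, and put $s=|y'-z|$. Then $(x,z)\in G(\delta)$, so $s\,\omega^{-1}(\sigma s)\le s|x'-x|$. Thus (b) holds with $\rho=1/\sigma$. ∎

Next we compare Definition 2.1 with the usual definition by charts.

**Proposition 4.3** *Let $M$ and $f$ be as in Definition 2.1. For $x,x'\in M$ near $\bar x$,*
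$$\operatorname{dist}(h,T_{x'})\le12C\,\omega(|x'-x|)\,|h|\qquad(h\in T_x).\tag{13}$$
*Suppose that $X=T\oplus W$, where $T=T_{\bar x}$ and $W$ is a closed subspace. Then $M$ coincides near $\bar x$ with the set of points $\Gamma(u)=\bar x+u+w(u)$, where $u\in T$ is small, $w$ is a $C^{1,\omega}$ map into $W$ with $w(0)=0$, and $f\circ\Gamma$ is $C^{1,\omega}$. Conversely, any such representation implies the conditions of Definition 2.1.*

**Proof.** For (13) we may assume $|h|=|x'-x|=t>0$. Choose $x''\in M$ with $|x''-x-h|\le2C\varphi(t)\le t$. Applying (M1) at $x'$ to both $x''$ and $x$ gives
$$\operatorname{dist}(h,T_{x'})\le C\varphi(3t)+C\varphi(t)+2C\varphi(t)\le12C\,t\,\omega(t).$$

Now assume $\bar x=0$, and let $P$ be the projection onto $T$ along $W$. For $x\in M$ near $0$, (13) gives
$$|h-Ph|\le\tfrac12|h|\quad(h\in T_x),\qquad\operatorname{dist}(u,PT_x)\le\tfrac12|u|\quad(u\in T).$$
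So $P:T_x\to T$ is injective with closed range, and it is onto by Riesz's lemma. Its inverse $J_x$ has norm at most $2$.

The operators $I-J_xP$ are uniformly bounded and vanish on $T_x$. Also $J_x-J_{x'}=(I-J_{x'}P)J_x$. Therefore (M1) and (13) give
$$x'-x=J_xP(x'-x)+O(\varphi(|x'-x|)),\qquad\|J_x-J_{x'}\|=O(\omega(|x'-x|)).\tag{14}$$
In particular, $|x'-x|\le3|P(x'-x)|$ for $x,x'\in M$ near $0$.

Given a small $u\in T$, start from $x_0=0$. Put $h_j=J_{x_j}(u-Px_j)$, and choose $x_{j+1}\in M$ within $2C\varphi(|h_j|)$ of $x_j+h_j$. Inductively,
$$|u-Px_{j+1}|\le\tfrac12|u-Px_j|,\qquad|x_{j+1}-x_j|\le3|u-Px_j|,\qquad|x_{j+1}|\le6|u|.$$
Since $M_\ell$ is closed, the sequence converges to a point of $M$ that projects to $u$. Thus $P|_M$ has a Lipschitz local inverse $\Gamma$, defined on a neighborhood of $0$ in $T$. By (14), $\Gamma$ is $C^{1,\omega}$, with derivative $J_{\Gamma(u)}$.

Put $g=f\circ\Gamma$ and $\zeta_u=\xi_{\Gamma(u)}\circ J_{\Gamma(u)}$. By (M3) and (14),
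$$g(u')-g(u)-\langle\zeta_u,u'-u\rangle=O(\varphi(|u'-u|)).$$
Apply this to the pairs $(u,u')$, $(u',u'+h)$, and $(u,u'+h)$, where $|h|=|u'-u|$. It gives $|\zeta_{u'}-\zeta_u|=O(\omega(|u'-u|))$, so $g$ is $C^{1,\omega}$.

The converse is Taylor's estimate, with $T_{\Gamma(u)}$ the range of $D\Gamma(u)$ and $\xi_{\Gamma(u)}=\nabla g(u)\circ P$. ∎

When all the tangent spaces are the whole space, we obtain the direct extension of the Goebel–Rockafellar theorem.

**Theorem 4.4** *Let $f$ be a proper, lsc, convex function on a Banach space $X$, and let $\omega$ be a modulus. The following are equivalent, each inequality being required for all $(x,y),(x',y')\in S$:*

*(a) $f$ is essentially differentiable and is $C^{1,\omega}$ on $\operatorname{int}\operatorname{dom}f$;*

*(b) every compact $S\subset\operatorname{gph}\partial f$ admits $\rho>0$ with*
$$|y'-y|\le\rho\,\omega(|x'-x|);$$

*(c) every compact $S\subset\operatorname{gph}\partial f$ admits $\sigma>0$ with*
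$$\langle y'-y,x'-x\rangle\ge|y'-y|\,\omega^{-1}(\sigma|y'-y|);$$

*(d) every compact $S\subset\operatorname{gph}\partial f$ admits $\sigma>0$ with*
$$f^*(y')\ge f^*(y)+\langle y'-y,x\rangle+\psi_\sigma(|y'-y|);$$

*(e) the affine hull of $\operatorname{dom}f$ is dense in $X$, and every compact $S\subset\operatorname{gph}\partial f$ admits $\rho>0$ with*
$$\langle y'-y,x'-x\rangle\le\rho\,|x'-x|\,\omega(|x'-x|).\tag{15}$$

Compactness refers to the norm topologies. For $X=\mathbb R^n$ and $\omega(t)=t$, the equivalence of (a)–(d) is [9, Theorem 4.1]. There, (d) is stated with two compact sets $K,K'$. One passes between the two forms by taking $S=\operatorname{gph}\partial f\cap(K'\times K)$, or by projecting $S$.

**Proof.** (a) ⟹ (d): Condition 4.1(b), and hence 4.1(d), holds at every point of the graph. If (d) fails on $S$, there are pairs $(x_k,y_k),(x_k',y_k')\in S$ with
$$H(x_k,y_k')<\psi_{1/k}(|y_k'-y_k|).$$
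We may assume that $(x_k,y_k)\to(x,y)$ and $y_k'\to y'$. The right side tends to zero, so $H(x,y')=0$ and $y'=\nabla f(x)=y$. This contradicts 4.1(d) at $(x,y)$.

(d) ⟹ (c): Use (1) and (3).

(c) ⟹ (b): Take $\rho=1/\sigma$.

(b) ⟹ (e): Inequality (15) is immediate. Two-point sets $S$ show that $\partial f$ is single-valued on its nonempty domain. A functional that is constant on $\operatorname{dom}f$ can be added to any subgradient, so it must be zero. This gives the density.

(e) ⟹ (a): Condition 4.1(e) holds at every $(\bar x,\bar y)\in\operatorname{gph}\partial f$. Otherwise, for each $k$, two pairs in $G(1/k)$ would violate (15) with $\rho=k$. Together with $(\bar x,\bar y)$, these pairs would form a compact set contradicting (e).

Fix $(x,y)\in\operatorname{gph}\partial f$. Apply (10) at each element of $\partial f(x)$. It shows that the closed set $\partial f(x)$ is relatively open in its affine hull $y+N_x$, so the two sets are equal. By the subgradient inequality, every $n\in N_x$ then vanishes on $\operatorname{dom}f-x$. Density gives $N_x=\{0\}$, and so $T_x=X$.

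By Proposition 4.3 with $W=\{0\}$, the function $f$ is finite and $C^{1,\omega}$ on a neighborhood of $x$. Thus $\emptyset\ne\operatorname{dom}\partial f\subset\operatorname{int}\operatorname{dom}f$. The reverse inclusion holds for every proper, lsc, convex function on a Banach space. ∎

Without the density assumption, the scalar inequality still has an exact meaning.

**Corollary 4.5** *For $f$ and $\omega$ as in Theorem 4.4, every compact $S\subset\operatorname{gph}\partial f$ admits $\rho>0$ satisfying (15) if and only if the restriction of $f$ to the closed affine hull of its domain satisfies 4.4(a).*

**Proof.** After a translation, that hull is a subspace $L$. We have $y\in\partial f(x)$ exactly when $x\in L$ and $y|_L\in\partial(f|_L)(x)$. So (15) on compact sets passes from $f|_L$ to $f$, which proves the "if" part.

Conversely, (15) on compact sets gives 4.1(e) for $f$ at every point of the graph. Restriction maps each closed ball of $X^*$ onto the corresponding ball of $L^*$, so the same holds for $f|_L$. The last two paragraphs of the preceding proof now apply to $f|_L$. ∎

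We finish with the best local constants. Call a constant *admissible* in an inequality if the inequality holds with that constant for some $\delta>0$. Under the conditions of Theorem 4.1, let $\kappa\in[0,\infty)$ be the infimum of the admissible $\rho$ in
$$f(x')\le f(x)+\langle y,x'-x\rangle+\rho\,\varphi(|x'-x|),\qquad(x,y),(x',y')\in G(\delta).\tag{16}$$

**Theorem 4.6** *Suppose that the conditions of Theorem 4.1 hold. The supremum of the admissible $\sigma$ in 4.1(d) is $1/\kappa$, where $1/0=\infty$. If $\omega(t)=t$, the same is true for 4.1(c), and the infimum of the admissible $\rho$ is $\kappa$ in both 4.1(b) and 4.1(e).*

**Proof.** We use the objects $M$, $T_x$, $\xi_x$ constructed in the proof of Theorem 4.1, and (b)–(e) refer to that theorem. In each part, the points considered are sufficiently near $(\bar x,\bar y)$, depending on the parameters $\eta$ or $\theta$.

*From (16) to (d).* Let $\rho$ be admissible in (16). Fix $0<\eta<\frac12$, and put
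$$\theta=1-2\eta,\qquad\sigma=\frac{\theta}{(1+\eta)^2\rho}.$$
Given $x$ and $z$ as in (d), with $s=d(x,z)>0$, take $y\in\partial f(x)$ nearest to $z$. Put $t=\omega^{-1}(\sigma s)$. By (11), some $h\in T_x$ has $|h|=t$ and $\langle z-y,h\rangle\ge(1-\eta)st$. By (M2), some $x'\in M$ has $|x'-x-h|\le\eta t$.

By (12), inequality (16) applies to $(x,y)$ and $(x',\xi_{x'})$. Using (2)–(4), we get
$$H(x,z)\ge\langle z-y,x'-x\rangle-H(x',y)\ge\theta st-(1+\eta)^2\rho\,\varphi(t)=\theta\psi_\sigma(s)\ge\psi_{\theta\sigma}(s).$$
The admissible constant $\theta\sigma$ tends to $1/\rho$ as $\eta\downarrow0$.

*From (d) to (16).* Let $\sigma$ be admissible in (d), and fix $\theta\in(0,1)$. Given pairs as in (16), replace $y'$ by a point of $\partial f(x')$ nearest to $y$. Put $s=|y'-y|$ and $t=|x'-x|$. By (11), the restriction of $y'-y$ to $T_{x'}$ has norm $s$. By (13), its restriction to $T_x$ has norm at least $\theta s$. That is, $d(x,y')\ge\theta s$. Hence (1), (4), and (2) give
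$$H(x',y)\le st-\psi_\sigma(\theta s)\le\frac{\varphi(t/\theta)}{\sigma}\le\frac{\varphi(t)}{\theta^2\sigma}.$$
This proves the first assertion. From now on, $\omega(t)=t$.

*Conditions (b) and (e).* Let $\rho$ be admissible in (16) and $\sigma$ in (d). By (1), $\rho$ is admissible in (e). Also,
$$\sigma\,d(x,y')^2\le2H(x,y')\le\rho|x'-x|^2.$$
So both infima are at most $\kappa$.

Conversely, let $\rho$ be admissible in (b) or in (e), and let $\rho'>\kappa$. Take pairs as in (16), with $t=|x'-x|$. By (M1) and (M2), there is $m\in M$ with $m=\frac12(x+x')+O(t^2)$. Let $z\in\partial f(m)$ be nearest to $y$. Then $|z-y|=O(t)$ by (9), and either hypothesis gives $\langle z-y,m-x\rangle\le\rho|m-x|^2$. Therefore
$$H(x',y)=H(m,y)+H(x',z)+\langle z-y,x'-m\rangle\le\tfrac14(\rho'+\rho)t^2+O(t^3),$$
with a uniform error term. So $\kappa\le\frac12(\rho'+\rho)$. Letting $\rho'\downarrow\kappa$ gives $\kappa\le\rho$.

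*Condition (c).* If $\sigma$ is admissible in (c), then $1/\sigma$ is admissible in (b), so $\sigma\le1/\kappa$.

Conversely, let $\sigma$ be admissible in (d), and fix $\theta\in(0,1)$. For pairs as in (c), put $A=H(x,y')$ and $A'=H(x',y)$. Let $z\in\partial f(x')$ be nearest to $y$, and put $p=z+(y'-z)/\theta$. By (10), both $p$ and $2y'-p$ lie in $\partial f(x')$. On that set $H(x,\cdot)$ is affine and nonnegative, so $H(x,p)\le2A$.

Since $y'=(1-\theta)z+\theta p$ and $d(x,\cdot)$ is convex, (d) gives
$$d(x,y')\le|z-y|+\theta\,d(x,p)\le\sqrt{2A'/\sigma}+2\theta\sqrt{A/\sigma}.$$
Condition (d) also gives $d(x,y')\le\sqrt{2A/\sigma}$. Averaging the two bounds, we find
$$\sigma\,d(x,y')^2\le(1+\theta)^2(A+A').$$
By (1), $\sigma/(1+\theta)^2$ is admissible in (c). Let $\theta\downarrow0$. ∎

In particular, if $\omega(t)=t$ and $f$ is differentiable at $\bar x$, then $\kappa$ is the local Lipschitz modulus of $\nabla f$ at $\bar x$. Its reciprocal is the exact local constant in the strong subgradient inequality for $f^*$.

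## References

[1] F.J. Aragón Artacho and M.H. Geoffroy. Metric subregularity of the convex subdifferential in Banach spaces. *J. Nonlinear Convex Anal.*, 15, 2014. arXiv:1303.3654.

[2] D. Azé and J.-P. Penot. Uniformly convex and uniformly smooth convex functions. *Ann. Fac. Sci. Toulouse Math.*, 4, 1995.

[3] H.H. Bauschke, J.M. Borwein, and P.L. Combettes. Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. *Commun. Contemp. Math.*, 3, 2001.

[4] H.H. Bauschke, H. Luo, and X. Wang. On characterizations of (almost) strictly convex functions. arXiv:2605.05147, 2026.

[5] J. Bolte, T.P. Nguyen, J. Peypouquet, and B.W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.*, 165, 2017.

[6] D. Drusvyatskiy and A.S. Lewis. Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. *SIAM J. Optim.*, 23, 2013.

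[7] D. Drusvyatskiy and A.S. Lewis. Optimality, identifiability, and sensitivity. *Math. Program.*, 147, 2014. arXiv:1207.6628.

[8] A.C. Eberhard, Y. Luo, and S. Liu. On partial smoothness, tilt stability and the $\mathcal{VU}$-decomposition. arXiv:1602.07768, 2016.

[9] R. Goebel and R.T. Rockafellar. Local strong convexity and local Lipschitz continuity of the gradient of convex functions. *J. Convex Anal.*, 15, 2008.

[10] A.S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.*, 13, 2002.

[11] A.S. Lewis and J. Liang. Partial smoothness and constant rank. arXiv:1807.03134, 2018.

[12] D. Wachsmuth and G. Wachsmuth. A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282, 2022.

[13] S.J. Wright. Identifiable surfaces in constrained optimization. *SIAM J. Control Optim.*, 31, 1993.

[14] C. Zălinescu. *Convex Analysis in General Vector Spaces*. World Scientific, 2002.

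[15] X.Y. Zheng and J. Zhu. Stable well-posedness and tilt stability with respect to admissible functions. *ESAIM Control Optim. Calc. Var.*, 23, 2017.
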